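\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{PolyDelay: The Cost in Delay of\\ Polynomial Formal Verification with BDDs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A circuit of polynomial size can be verified in polynomial time by symbolic simulation if all its signals have BDDs of polynomial size under one fixed variable ordering. The standard fast adders meet this condition. Does every function with a small BDD and a fast circuit also have a fast circuit that meets it?

We show that the answer is no, and we determine the worst-case cost. For every $\beta>0$ we give explicit functions of $n$ variables that have BDD size at most $n^{1+\beta}$ and circuits of linear size and depth $(1+o(1))\log n$. Yet every circuit for them whose signals have polynomial BDDs under a common ordering has depth $\Omega(\log^2 n)$, with a constant depending on $\beta$ and the degree of the polynomial. The bound is unconditional and holds for every ordering and any number of arbitrary two-input gates. It is tight, since depth $O(\log^2 n)$ suffices for every function with a polynomial BDD. The main tool is a theorem that limits how long two automata with polynomially many states can follow a pointer that neither of them knows.
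\end{abstract}

\section{Introduction}

\emph{Polynomial Formal Verification} asks for correctness proofs whose run time can be bounded in advance (see \cite{DM22} for a survey). Its basic criterion was formulated by Drechsler \cite{PolyAdd,Dre21}. If a circuit has polynomially many gates, and each of its signals has a \emph{Binary Decision Diagram} (BDD) of polynomial size under a common variable ordering, then the output BDDs can be built gate by gate in polynomial time. The main point of \cite{PolyAdd} is that this criterion is compatible with speed. It holds for the Conditional Sum Adder and the Carry Look Ahead Adder, which have logarithmic depth. Prefix adders were treated in \cite{MD21}.

These results concern particular architectures. More recently, verifiability has been proposed as a design parameter in its own right \cite{MSD26}, and one would like to know what it costs in the other parameters. Some functions, such as multiplication, have no small BDD at all \cite{Bry91}. Every function that does have one has a circuit satisfying the criterion, obtained by replacing the BDD nodes by multiplexers \cite{Dre21}, but that circuit may have linear depth. So suppose that a function has both a small BDD and a fast circuit, as addition does. Can it always be redesigned so that it is fast and satisfies the criterion?

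We prove that it cannot. We construct functions with BDDs of nearly linear size and with circuits of linear size and asymptotically optimal depth $(1+o(1))\log n$. For every constant $c$, each circuit for these functions in which all signals have BDD size at most $n^c$ under a common ordering has depth $\Omega(\log^2 n)$. The designer may choose the ordering and use any number of arbitrary two-input gates. A classical construction \cite{LF80,Ish93} reaches depth $O(\log^2 n)$ within the criterion. Thus, for functions with polynomial BDDs and logarithmic depth, the worst-case cost of the criterion is a factor $\Theta(\log n)$ in delay. The result concerns symbolic simulation under a static ordering. Nothing is claimed for dynamic reordering, cut points or other proof engines.

Known lower bounds on intermediate decision diagrams, such as \cite{dCM22}, start from a given formula. Here only the function is given, and the internal signals may be any functions with small BDDs. The closest earlier results are lower bounds for path problems in other restricted models: monotone circuits \cite{KW90}, formulas of small alternation depth \cite{Ros18}, and formulas that are invariant under a group action \cite{HR23}. Our circuits have none of these restrictions. From Karchmer and Wigderson \cite{KW90} we take the outline of the induction, in which the loss incurred over $\Theta(\log n)$ levels of gates is repaired at the cost of a factor two in the length of a path.

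The new difficulty lies in the analysis of a single gate. Our functions follow a pointer through a sequence of maps. A gate might know the pointer although neither of its inputs does, because the two inputs hold shares of it. One step of such a shared computation is a form of two-server private information retrieval \cite{CGKS98}, for which the general lower bound of \cite{WdW05} is too weak for our purpose. We show instead that shares of logarithmic length cannot be maintained for more than a constant number of \emph{consecutive} steps, except with polynomially small probability.

Section~\ref{se:def} fixes the notation and defines the functions. Section~\ref{se:circ} gives a fast realization and a verifiable one. The lower bound is proven in Section~\ref{se:ver}, using a theorem on shared pointers whose proof fills Section~\ref{se:share}. Section~\ref{se:concl} closes with open problems.

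\section{Notation and Definition}\label{se:def}

Logarithms are to base 2. The gates of a circuit compute arbitrary Boolean functions of at most two inputs. Its \emph{signals} are its variables, constants and gates. The \emph{depth} of a signal is the largest number of gates on a path ending in it.

\subsection{Binary Decision Diagrams}

BDDs are reduced and ordered \cite{Bry86}, and their size includes the terminals. A circuit is \emph{$S$-verifiable} if there is one variable ordering under which every signal has BDD size at most $S$.

Fix an ordering of $n$ variables. The \emph{state} of a function $g$ after an assignment to the first $i$ variables is the corresponding cofactor. The \emph{width} of $g$ is the maximum, over $0\le i\le n$, of the number of different states. We use the following standard facts.
\begin{itemize}
\item A function of width $W$ has BDD size between $W$ and $(n+1)W$. Fixing variables does not increase the width.
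\item A later state is determined by an earlier state and the values read in between.
\item The state of a gate is determined by the states of its inputs.
\end{itemize}

\subsection{Chain Function}

Let $t\ge2$, $w=2^t$ and $M=\lceil t^{1/3}\rceil$. Let $\FF$ be the field with $w$ elements, written as $t$-bit vectors in a fixed basis. Let $\PP$ be the set of monic polynomials of degree $M$ over $\FF$. It has two properties that we need.
\begin{itemize}
\item[(P1)] At any $m\le M$ distinct points, the values of a uniformly random $x\in\PP$ are independent and uniform.
\item[(P2)] Every $x\in\PP$ takes each value at most $M$ times.
\end{itemize}

Let $k$ be a multiple of $M$. The input of the \emph{chain function} $F=F_{t,k}$ consists of $k$ blocks. Block $p$ contains the $M$ free coefficients of a polynomial $x_p\in\PP$, from the highest to the lowest. If $M$ divides $p$, they are followed by a \emph{check word} $h_p\in\FF$. This order of the input bits is the \emph{natural ordering}. The \emph{pointers} are
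\[
v_0=0,\qquad v_p=x_p(v_{p-1}),
\]
and $F=1$ if and only if $h_p=v_{p-1}$ for all $p\in\{M,2M,\dots,k\}$.

The position of the check words matters. A general circuit can use $h_p$ to start in the middle of the chain. A BDD reads $h_p$ only after $x_p$, which is too long to be remembered.

\subsection{Enforcing the Ordering}

The following encoding makes the natural ordering compulsory. Let $y_1,\dots,y_L$ be the input bits of $F$ in that ordering. Let $\tau$ be the least power of two with $N=2^\tau\ge t^3$, so that $N\le t^6$.

For each $i$ take a group $G_i$ of $N$ variables, indexed by $\{0,1\}^\tau$ and split into $\tau$ parts of equal size. The parities of the parts form the \emph{address} of $G_i$, and $y_i$ is taken to be the parity of all of $G_i$. Let $\mathit{mux}_i$ be the variable of $G_{i+1}$ selected by the address of $G_i$. With further variables $z_0,\dots,z_{L-1}$, put
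\[
f_n=\bigl(z_0\wedge F(y_1,\dots,y_L)\bigr)\vee\bigvee_{i=1}^{L-1}(z_i\wedge\mathit{mux}_i).
\]
The parameters depend on a constant $0<\beta\le1$. For large $n$ let $t=\lfloor(\beta/3)\log n\rfloor$, and let $k$ be the largest multiple of $M$ with $L(N+1)\le n$. Any remaining variables are unused. Note that $k\ge n/(\log n)^{O(1)}$.

\section{Circuit Realization}\label{se:circ}

\subsection{Fast Realization}

\begin{lemma}\label{le:fast}
The function $f_n$ has width $O(w^2N^2)=o(n^\beta)$ under a suitable ordering. It has a circuit with $O(n)$ gates and depth $(1+o(1))\log n$.
\end{lemma}
\begin{proof}
In the natural ordering, $F$ can be evaluated by Horner's rule. It suffices to store $v_{p-1}$ and an accumulator, to which the coefficients are added bit by bit, or else the fact that a check has failed. So $F$ has width at most $w^2+1$. For $f_n$ use the ordering $z_0,G_1,z_1,G_2,\dots,G_L$. Besides the state of $F$, one stores the previous address, the current partial address and $O(1)$ bits.

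For the circuit, induction along the chain shows that $F=1$ if and only if
\[
h_M=(x_{M-1}\circ\dots\circ x_1)(0)
\quad\text{and}\quad
h_{p+M}=(x_{p+M-1}\circ\dots\circ x_p)(h_p)
\]
for $p=M,2M,\dots,k-M$. These tests are carried out in parallel. Each coefficient causes one multiplication and one addition in $\FF$, which take $O(t^2)$ gates and depth $O(\log t)$. Hence the tests take $O(tL)=O(n)$ gates and depth $O(M^2\log t)=o(\log n)$. The parities and multiplexers take $O(n)$ gates and depth $O(\log N)$. One balanced tree combines the tests, another combines the terms $z_i\wedge\mathit{mux}_i$, and two more gates give $f_n$.
\end{proof}

\subsection{Verifiable Realization}

The Conditional Sum Adder computes the upper half of a sum for each possible carry and then selects. The same scheme works for the states of any BDD. The construction is classical \cite{LF80,Ish93}, and we only add the bound on its internal signals.

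\begin{theorem}\label{th:upper}
A function of $n\ge2$ variables and width $W$ has an $(n+1)(W+1)$-verifiable circuit with $O(nW^3)$ gates and depth $O(\log n\cdot\log 2W)$.
\end{theorem}
\begin{proof}
Let $\sigma$ and $\sigma''$ be states after $q$ and $p$ variables, where $q<p$. Let $R_{q,p}(\sigma,\sigma'')$ be the function that tests whether the variables in between lead from $\sigma$ to $\sigma''$. For $p=q+1$ it is a constant or a literal. Otherwise, with $r=\lfloor(q+p)/2\rfloor$,
\[
R_{q,p}(\sigma,\sigma'')=\bigvee_{\sigma'}R_{q,r}(\sigma,\sigma')\wedge R_{r,p}(\sigma',\sigma''),
\]
and we realize the OR by a balanced tree. A nonzero function $f$ equals $R_{0,n}(f,1)$, which gives the size and the depth. Every gate of this step tests whether the run from $\sigma$ passes through a given set of states $\sigma'$ and ends in $\sigma''$. To evaluate it, one stores the current state of the run or the fact that the test has failed. So its width is at most $W+1$.
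\end{proof}

\section{Polynomial Verification}\label{se:ver}

For constant width, as in addition, Theorem~\ref{th:upper} gives logarithmic depth. For polynomial width it gives $O(\log^2 n)$. Our main result is that the second bound cannot be improved, even for functions with very fast circuits.

\begin{theorem}\label{th:main}
Let $0<\beta\le1$ and $c\ge1$. There is a $\gamma>0$ such that the following holds for all large $n$.
\begin{enumerate}
\item The function $f_n$ has a BDD of size at most $n^{1+\beta}$, and a circuit with $O(n)$ gates and depth $(1+o(1))\log n$.
\item It has an $n^{1+\beta}$-verifiable circuit of polynomial size and depth $O(\log^2 n)$.
\item Every $n^c$-verifiable circuit for $f_n$ has depth at least $\gamma\log^2 n$.
\end{enumerate}
\end{theorem}

Parts 1 and 2 follow from Lemma~\ref{le:fast} and Theorem~\ref{th:upper}. Part 3 will be reduced to the following statement about the chain function.

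\begin{theorem}\label{th:chain}
For every integer $c\ge1$ there is a $\gamma>0$ such that the following holds for all large $t$ and all $k>w^{1/8}$ divisible by $M$. If all signals of a circuit for $F_{t,k}$ have width at most $w^c$ in the natural ordering, then the circuit has depth at least $\gamma t^2$.
\end{theorem}

\subsection{Variable Ordering}

\begin{lemma}\label{le:order}
Suppose that $f_n$ has width less than $2^{\sqrt N/2}$ under some ordering. Let $m_i$ be the $(N/2)$-th variable of $G_i$ in this ordering. Then $m_i$ precedes $m_{i+1}$ for all $i<L$.
\end{lemma}
\begin{proof}
Suppose that $m_{i+1}$ precedes $m_i$. Call the variables up to and including $m_{i+1}$ early, and the others late. Half of $G_{i+1}$ is early and at least half of $G_i$ is late. So we can choose one late variable in each of $\tau/2$ parts of $G_i$.

The values of the other $\tau/2$ address bits partition $G_{i+1}$ into sets of size $\sqrt N$. One of these sets contains at least $\sqrt N/2$ early variables. Fix the unchosen variables of $G_i$ so that this set is addressed. Put $z_i=1$ and all other $z_j=0$. Each of the early variables in the set can now be routed to the output by the late variables. Hence all assignments to them lead to different states, and the width is at least $2^{\sqrt N/2}$.
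\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}, part 3, from Theorem~\ref{th:chain}]
Take an $n^c$-verifiable circuit and its ordering. The output is a signal, and $n^c<2^{t^{3/2}/2}\le2^{\sqrt N/2}$ for large $n$, so Lemma~\ref{le:order} applies. Put $z_0=1$ and set all other variables except $m_1,\dots,m_L$ to 0. The resulting circuit computes $F(m_1,\dots,m_L)$. Its signals have width at most $n^c\le w^{\lceil4c/\beta\rceil}$ in the natural ordering. Since $k>w^{1/8}$, its depth is $\Omega(t^2)=\Omega(\log^2 n)$.
\end{proof}

\subsection{Following the Pointer}

For the rest of this section fix a circuit as in Theorem~\ref{th:chain}, let $t$ be large in terms of $c$, and put $k_0=\lfloor w^{1/8}\rfloor$. We consider inputs with correct check words. Such an input is determined by its polynomials. The state of a signal $g$ after block $p$ is denoted by $g_p$.

A \emph{list} is a map $\Lambda$ that assigns to each state, or to each pair of states, a subset of $\FF$ of size at most $\sqrt w$. For $0\le q<p\le k_0$ define
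\[
\delta_g(q,p)=\max_{x_1,\dots,x_q}\ \max_{\Lambda}\ \Pr\bigl[v_p\in\Lambda(g_p)\bigr],
\]
where $x_{q+1},\dots,x_p\in\PP$ are independent and uniform. This measures how well $g$ follows the pointer from block $q$ to block $p$.

A variable or a constant has width at most 2, and $v_p$ is uniform. Thus
\begin{equation}\label{eq:input}
\delta_g(q,p)\le2w^{-1/2}\qquad\text{if $g$ has depth 0.}
\end{equation}
For the output we have
\begin{equation}\label{eq:output}
\delta_F(0,k_0)=1.
\end{equation}
To see this, take two prefixes with different values of $v_{k_0}$, and recall that $k_0<k$. By (P1), the later polynomials can be chosen so that the two pointers stay different. Choose the later check words correctly for the first prefix. Then the first input is accepted and the second fails at $h_k$. So the state of $F$ after block $k_0$ determines $v_{k_0}$.

The next lemma says that a lost pointer is unlikely to be found again. Arguments of this kind are familiar from pointer chasing in communication complexity \cite{NW93}.

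\begin{lemma}\label{le:list}
Let $\sigma_i$ be the state of one signal, or the pair of states of two signals, after block $i$. Let $q<p\le k_0$. For every list $\Lambda_p$ there are lists $\Lambda_q,\dots,\Lambda_{p-1}$ such that, for all fixed $x_1,\dots,x_q$,
\[
\Pr\bigl[v_p\in\Lambda_p(\sigma_p)\text{ and }v_i\notin\Lambda_i(\sigma_i)\text{ for some }q\le i<p\bigr]\le w^{-1/8}.
\]
\end{lemma}
\begin{proof}
Put $\eta=w^{-1/4}$. We construct $\Lambda_{i-1}$ from $\Lambda_i$. Fix a value $\sigma$ of $\sigma_{i-1}$. Let $T(x)$ be the state, or pair of states, reached from $\sigma$ by reading the coefficients of $x$. It takes at most $w^{2c}$ values. If $x_i=x$ and $v_{i-1}=v$, then $\sigma_i$ is determined by $T(x)$ and $v$, since the check word, if there is one, equals $v$. So we can write $\Lambda_i(\sigma_i)=\Gamma(T(x),v)$. Define
\[
\Lambda_{i-1}(\sigma)=\bigl\{v:\ \Pr_x[x(v)\in\Gamma(T(x),v)]>\eta\bigr\}.
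\]

Suppose that this set has size $s>\sqrt w$. Let $Y$ be the number of its elements $v$ with $x(v)\in\Gamma(T(x),v)$, so that $\EE Y\ge\eta s$. Let $\mu=8c+1\le M$. By (P1) and a union bound over the values of $T(x)$,
\[
\mu!\;\EE\binom{Y}{\mu}\le s^\mu\,w^{2c}\,w^{-\mu/2}.
\]
By Jensen's inequality the left side is at least $\EE\max(Y-\mu,0)^\mu\ge(\eta s-\mu)^\mu\ge(\eta s/2)^\mu$. Together these give $w^{1/4}\le2^\mu$, which is false for large $t$. Hence $\Lambda_{i-1}$ is a list.

For each $i$, the probability that $v_{i-1}\notin\Lambda_{i-1}(\sigma_{i-1})$ and $v_i\in\Lambda_i(\sigma_i)$ is at most $\eta$. Summing over $i$ gives at most $k_0\eta\le w^{-1/8}$.
\end{proof}

Let $q<r<p\le k_0$. By conditioning on $x_1,\dots,x_r$, the probability that both $v_r\in\Lambda_r(g_r)$ and $v_p\in\Lambda_p(g_p)$ is at most $\delta_g(q,r)\,\delta_g(r,p)$. Lemma~\ref{le:list} therefore gives
\begin{equation}\label{eq:product}
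\delta_g(q,p)\le\delta_g(q,r)\,\delta_g(r,p)+w^{-1/8}.
\end{equation}

\subsection{Effect of One Gate}

The following theorem is proven in Section~\ref{se:share}. For random variables $U,Y$ with joint distribution $P$, we write $P(U\mid Y)$ for the conditional probability of the value taken by $U$, given the value taken by $Y$.

\begin{theorem}\label{th:share}
For every integer $c\ge1$ there are an integer $K\ge1$ and an $\varepsilon>0$ such that the following holds for all large $t$. Let $(a_0,b_0,v_0)$ be a random triple with distribution $P$, where $v_0\in\FF$. Let $x_1,\dots,x_K\in\PP$ be uniform, and independent of each other and of the triple. For arbitrary maps $A_i,B_i$ put
\[
a_i=A_i(a_{i-1},x_i),\qquad b_i=B_i(b_{i-1},x_i),\qquad v_i=x_i(v_{i-1}),
\]
where each $a_i$ and each $b_i$ ($0\le i\le K$) ranges over a set of size at most $w^c$. Then, for all lists $\Lambda_1,\dots,\Lambda_K$, the event
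\begin{equation}\label{eq:event}
P(v_0\mid a_0)\le w^{-1/2},\qquad P(v_0\mid b_0)\le w^{-1/2},\qquad
v_i\in\Lambda_i(a_i,b_i)\ \text{ for }1\le i\le K
\end{equation}
has probability at most $w^{-\varepsilon}$.
\end{theorem}

Fix these $K$ and $\varepsilon$, and put $\rho=w^{-\varepsilon}+w^{-1/8}$.

\begin{lemma}\label{le:gate}
Let $g$ be a gate with inputs $a$ and $b$ (possibly equal), and let $q+2K<p\le k_0$. There is an $r$ with $p-2K\le r<p$ such that
\[
\delta_g(q,p)\le\delta_a(q,r)+\delta_b(q,r)+\rho .
\]
\end{lemma}
\begin{proof}
For large $t$ we have $M>K$. So among the blocks $p-2K+1,\dots,p$ there are $K$ consecutive blocks $r+1,\dots,r+K$ without a check word.

Fix $x_1,\dots,x_q$ and a list attaining $\delta_g(q,p)$. Since $(a_p,b_p)$ determines $g_p$, this is also a list for the pair. Apply Lemma~\ref{le:list} to the pair. With probability at least $\delta_g(q,p)-w^{-1/8}$ we have $v_i\in\Lambda_i(a_i,b_i)$ for all $r<i\le r+K$.

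Now apply Theorem~\ref{th:share} with initial triple $(a_r,b_r,v_r)$. With probability at least $\delta_g(q,p)-\rho$, one of $P(v_r\mid a_r)$ and $P(v_r\mid b_r)$ exceeds $w^{-1/2}$. For each value of $a_r$, fewer than $\sqrt w$ pointers have conditional probability above $w^{-1/2}$, so these pointers form a list. Hence the first case has probability at most $\delta_a(q,r)$, and likewise the second at most $\delta_b(q,r)$.
\end{proof}

\subsection{Depth of the Circuit}

\begin{proof}[Proof of Theorem~\ref{th:chain}]
For $\ell\ge1$, let $\Delta(D,\ell)$ be the maximum of $\delta_g(q,p)$ over all signals $g$ of depth at most $D$ and all $0\le q<p\le k_0$ with $p-q\ge\ell$. It is 0 if $\ell>k_0$. From \eqref{eq:input}, Lemma~\ref{le:gate} and \eqref{eq:product} we get
\[
\Delta(0,1)\le\rho,\qquad
\Delta(D+1,\ell+2K)\le2\Delta(D,\ell)+\rho,\qquad
\Delta(D,2\ell)\le\Delta(D,\ell)^2+\rho .
\]
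Let $\lambda=\lfloor\log(1/(3\sqrt\rho))\rfloor$, which is $\Theta(t)$. If $\Delta(D,\ell)\le2\rho$, then $\lambda$ applications of the second inequality give
\[
\Delta(D+\lambda,\ell+2K\lambda)\le3\rho\cdot2^\lambda\le\sqrt\rho .
\]
The third inequality then gives $\Delta(D+\lambda,2\ell+4K\lambda)\le2\rho$. In each such round $\ell+4K\lambda$ doubles. Hence
\[
\Delta(i\lambda,\,5K\lambda\,2^i)\le2\rho<1\qquad\text{for all }i\ge0 .
\]
By \eqref{eq:output}, the output has depth greater than $i\lambda$ whenever $5K\lambda\,2^i\le k_0$. This permits $i=t/8-O(\log t)$, so the depth is $\Omega(t^2)$.
\end{proof}

\section{Shared Pointers}\label{se:share}

It remains to prove Theorem~\ref{th:share}. From a sequence of counterexamples we first extract a stretch in which the automata neither forget nor gain a noticeable amount of information. In such a stretch, distinct pointers turn out to be independent. We then show that this independence is incompatible with sharing.

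The copies used below are those of Zhang and Yeung \cite{ZY98}. The normalized entropies are an elementary substitute for Hrushovski's coarse dimension \cite{Hru13}. The final descent was suggested by the equivalence of triviality and total triviality in superstable theories of finite rank \cite{Goo91}. No result of these papers is needed.

\subsection{Entropy under Conditioning}

We write $H$ for Shannon entropy and $I$ for mutual information. A distribution $Q$ is a \emph{$\kappa$-perturbation} of $P$ if $Q\le\kappa P$ pointwise. Conditioning on an event of probability $1/\kappa$ is an example, and the relation passes to marginals. The relative entropy of $Q$ with respect to $P$ is at most $\log\kappa$. By its chain rule, all $U,Y$ satisfy
\begin{equation}\label{eq:kl}
0\le\EE_Q\log\frac{Q(U\mid Y)}{P(U\mid Y)}\le\log\kappa .
\end{equation}

\begin{lemma}\label{le:entropy}
In parts 1 and 2, let $Q$ be a $\kappa$-perturbation of $P$.
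\begin{enumerate}
\item If $P(U\mid Y)\le2^{-h}$ on the support of $Q$, then $H_Q(U\mid Y)\ge h-\log\kappa$.
\item If $U$ and $V$ are independent given $Y$ under $P$, then $I_Q(U;V\mid Y)\le\log\kappa$.
\item Let $(U_i,Y_i)$, $1\le i\le J$, be random pairs, where each $U_i$ takes at most $2^R$ values and $R$ is an integer. There is an $(R+1)^J$-perturbation $P^*$ of $P$ such that every $\kappa$-perturbation of $P^*$ changes each $H(U_i\mid Y_i)$ by at most $1+\log\kappa+J\log(R+1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 is immediate from \eqref{eq:kl}. For part 2, the expectation in \eqref{eq:kl} for the pair $(U,V)$ equals $I_Q(U;V\mid Y)$ plus the expectations for $U$ and for $V$, which are nonnegative.

For part 3, consider the vector with entries $\min(R,\lfloor-\log P(U_i\mid Y_i)\rfloor)$. Obtain $P^*$ by conditioning on its most likely value $(h_1,\dots,h_J)$. On this event, $U_i$ takes at most $2^{h_i+1}$ values for each value of $Y_i$. Together with part 1, this shows that under every $\kappa$-perturbation of $P^*$, including $P^*$ itself,
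\[
h_i-\log\kappa-J\log(R+1)\le H(U_i\mid Y_i)\le h_i+1.\qedhere
\]
\end{proof}

\subsection{A Stretch without Loss or Gain}

Assume that Theorem~\ref{th:share} fails for some $c$. For each $\nu=1,2,\dots$ choose a counterexample with
\[
K=2^{\nu+1}-1,\qquad\varepsilon=1/\nu,\qquad t\ge16^K .
\]
From now on, all objects are sequences indexed by $\nu$, and asymptotic notation refers to $\nu\to\infty$. In particular, $M\to\infty$ and $K\log M=o(t)$. We pass to subsequences freely. The sign $\approx$ means equality up to $o(t)$. A \emph{perturbation} is a $2^{o(t)}$-perturbation. An entropy is \emph{stable} if every perturbation changes it by only $o(t)$. A stable entropy remains stable after a perturbation.

Condition on the event \eqref{eq:event}, which has probability greater than $2^{-t/\nu}$. Then apply Lemma~\ref{le:entropy}(3) to all pairs consisting of a subtuple of some $(a_i,b_i,v_i)$ and a subtuple of $X=(x_1,\dots,x_K)$. Here $J\log(R+1)=O(K2^K\log t)=o(t)$. The result is a perturbation of the original distribution under which \eqref{eq:event} holds and all these entropies are stable. We work with this distribution.

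Write $x_{(q,p]}$ for $(x_{q+1},\dots,x_p)$ and put
\[
\Phi(q,p)=H(a_p\mid x_{(q,p]})+H(b_p\mid x_{(q,p]})+H(a_p,b_p,v_p\mid x_{(q,p]}).
\]
This lies between 0 and $(4c+1)t$. None of the three terms increases when the interval is enlarged. Enlarging it to the left adds conditions. Enlarging it to the right adds conditions and applies a map determined by them.

Start with the interval $(0,K]$ and remove its middle element. If $\Phi$ is larger by more than $(4c+1)t/\nu$ on one of the two halves, pass to that half and repeat. This cannot happen $\nu$ times. So we find an interval $(q,p]$ with middle element $r$ such that each of the three terms has the same value, up to $o(t)$, on $(q,p]$, $(q,r-1]$ and $(r,p]$. Put
\[
x=x_r,\qquad C=(x_{(q,r-1]},x_{(r,p]}),\qquad(a,b,v)=(a_{r-1},b_{r-1},v_{r-1}).
\]

We consider random variables of three types: states of the first automaton at time $r-1$, states of the second at that time, and pointers. The \emph{image} $s'$ of such a variable $s$ is obtained by carrying out steps $r,\dots,p$ for its type. It is a function of $s$, $C$ and $x$. Images of tuples are taken componentwise.

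For $U=a$, $U=b$ and $U=(a,b,v)$ we have
\begin{align*}
H(U\mid x_{(q,r-1]})&\ge H(U\mid C)\ge H(U\mid C,x)\ge H(U'\mid C,x),\\
H(U'\mid x_{(r,p]})&\ge H(U'\mid C)\ge H(U'\mid C,x).
\end{align*}
By the choice of the interval, the two ends of each line agree up to $o(t)$. Therefore
\begin{equation}\label{eq:four}
H(U\mid C)\approx H(U\mid C,x)\approx H(U'\mid C,x)\approx H(U'\mid C).
\end{equation}

A \emph{family} is a tuple $\UU$ of typed random variables, jointly distributed with $(C,x)$, whose length and types do not depend on $\nu$. It is \emph{good} if the following two conditions hold.
\begin{itemize}
\item[(G1)] The distribution of $(C,x)$ is a perturbation of the uniform distribution.
\item[(G2)] For every subtuple $U$ of $\UU$, the four entropies in \eqref{eq:four} are stable and equal $d(U)\,t+o(t)$ for a real number $d(U)$.
\end{itemize}
We call $d(U)$ the \emph{dimension} of $U$ and put
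\[
d(U\mid Z)=d(U,Z)-d(Z),\qquad d(U;V\mid Z)=d(U\mid Z)-d(U\mid V,Z).
\]
If the last quantity is 0, then $U$ and $V$ are \emph{independent over} $Z$. As a limit of normalized entropies, $d$ obeys the chain rule and the usual entropy inequalities. A state has dimension at most $c$, and a pointer at most 1.

\begin{remark}\label{re:sub}
Up to sign, the three differences in \eqref{eq:four} are $I(U;x\mid C)$, $H(U\mid U',C,x)$ and $I(U';x\mid C)$. The first and third are monotone in $U$, and the second is subadditive. So \eqref{eq:four} holds for all subtuples of $\UU$ as soon as it holds for $\UU$ and $H(s\mid s',C,x)\approx0$ for each member $s$.
\end{remark}

\begin{lemma}\label{le:start}
On a subsequence, $(a,b,v)$ is a good family with $d(v\mid a)\ge\frac12$, $d(v\mid b)\ge\frac12$ and $d(v\mid a,b)\le\frac12$.
\end{lemma}
\begin{proof}
Condition (G1) and stability hold by construction. We have shown \eqref{eq:four} for $a$, $b$ and $(a,b,v)$, and (P2) gives $H(v\mid v',C,x)\le K\log M\approx0$. So Remark~\ref{re:sub} applies, and the normalized entropies converge on a subsequence.

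Since $v'\in\Lambda_p(a',b')$, we have $H(v'\mid a',b',C)\le t/2$, and thus $d(v\mid a,b)\le\frac12$. Next, $(a,C)$ is a function of $(a_0,X)$. By (P2),
\[
H(v\mid a,C)\ge H(v\mid a_0,X)\ge H(v_0\mid a_0,X)-K\log M .
\]
Under the original distribution, $X$ is independent of $(a_0,v_0)$. So \eqref{eq:event} and Lemma~\ref{le:entropy}(1) give $H(v_0\mid a_0,X)\ge t/2-o(t)$. The same argument applies to $b$.
\end{proof}

\subsection{Copies and Independence}

\begin{lemma}\label{le:copy}
Let $U$ and $Y$ be disjoint subtuples of a good family $\UU$. After a perturbation and on a subsequence, $\UU$ extends to a good family $(\UU,U^*)$ with the following properties. The dimensions within $\UU$ are unchanged. Corresponding subtuples of $(U^*,Y)$ and $(U,Y)$ have the same types and dimensions. Finally, $U^*$ is independent of $\UU$ over $Y$.
\end{lemma}

We call $U^*$ a \emph{copy of $U$ over $Y$}.

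\begin{proof}
Given $(\UU,C,x)$, draw $U^*$ from the conditional distribution of $U$ given $(Y,C,x)$. Then $(U^*,Y,C,x)$ is distributed as $(U,Y,C,x)$. Use Lemma~\ref{le:entropy}(3) to make the four entropies of all subtuples of $(\UU,U^*)$ stable. This is a perturbation. So (G1) is preserved, and (G2) still holds, with the same dimensions, for the subtuples of $\UU$ and of $(U^*,Y)$.

Let $\theta=d(\UU)+d(U\mid Y)$. Lemma~\ref{le:entropy}(2) gives $I(U^*;\UU\mid Y,C,x)\approx0$, and hence
\[
H(\UU,U^*\mid C,x)\approx\theta t .
\]
Every member $s$ of $\UU$ or $U^*$ satisfies $H(s\mid s',C,x)\approx0$. So also $H(\UU',(U^*)'\mid C,x)\approx\theta t$. Dropping the condition $x$ cannot decrease these two entropies. On the other hand,
\begin{align*}
H(\UU,U^*\mid C)&\le H(\UU\mid C)+H(U^*\mid Y,C)\approx\theta t,\\
H(\UU',(U^*)'\mid C)&\le H(\UU'\mid C)+H((U^*)'\mid Y',C)\approx\theta t .
\end{align*}
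Thus \eqref{eq:four} holds for $(\UU,U^*)$. By Remark~\ref{re:sub}, this family is good on a subsequence. Its dimension is $\theta$, which is the asserted independence.
\end{proof}

Two pointers $u,\hat u$ of a good family are \emph{separated} if $d(u\mid\hat u)>0$ or $d(\hat u\mid u)>0$.

\begin{lemma}\label{le:indep}
Let $Z$ be a subtuple of a good family, and let $V=(u_1,\dots,u_m)$ be pairwise separated pointers of the family with $d(u_i\mid Z)>0$ for all $i$. Then $d(V\mid Z)=m$. In particular, $d(u\mid Z)\in\{0,1\}$ for every pointer $u$.
\end{lemma}
\begin{proof}
First let $Z$ be empty. For $i\ne j$ the probability of $u_i=u_j$ tends to 0. Otherwise it would be bounded below for infinitely many $\nu$. Conditioning on it for these $\nu$ would be a perturbation with $H(u_i\mid u_j,C)=H(u_j\mid u_i,C)=0$, contrary to stability and separation. So we may condition on the $u_i$ being distinct, and the family stays good.

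By (G1) and Lemma~\ref{le:entropy}(1), $H(x\mid C)\approx Mt$. By \eqref{eq:four}, $I(V;x\mid C)\approx0$, so $H(x\mid V,C)\approx Mt$. Eventually $M\ge m$, and then (P1) shows that $V$ and $x(V)$ leave exactly $w^{M-m}$ possibilities for $x$. Hence $H(x(V)\mid C)\ge mt-o(t)$. By (P2), the remaining steps from $x(V)$ to $V'$ lose at most $mK\log M=o(t)$ bits. Thus $H(V'\mid C)\approx mt$, that is, $d(V)=m$.

For general $Z$, fix an integer $R$ and add $R-1$ copies of $V$ over $Z$, one after the other. Each new pointer has positive dimension over the family that precedes its copy. So all $Rm$ pointers are pairwise separated. By the first part,
\[
Rm\le d(Z)+R\,d(V\mid Z).
\]
The numbers $d(Z)$ and $d(V\mid Z)$ do not depend on $R$, so $d(V\mid Z)\ge m$. The reverse inequality is trivial.
\end{proof}

\subsection{Descent}

A \emph{sharing} $(Z;a,b,u)$ in a good family consists of a subtuple $Z$, two states $a,b$ of any types, and a pointer $u$ such that
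\[
d(u\mid Z,a)=d(u\mid Z,b)=1,\qquad d(u\mid Z,a,b)=0 .
\]
Its \emph{weight} is $d(a\mid Z)+d(b\mid Z)$, which lies between 0 and $2c$. Its \emph{overlap} is $\iota=d(a;b\mid Z)$. By Lemmas~\ref{le:start} and~\ref{le:indep}, there is a sharing with empty $Z$. Put $m=2c+1$.

The first of the two remaining lemmas shows that the shares cannot be nearly independent. Otherwise $2m$ states would determine $m^2$ independent pointers.

\begin{lemma}\label{le:grid}
Every sharing has overlap at least $1/m$.
\end{lemma}
\begin{proof}
Suppose that $\iota<1/m$. Let $(b_1,u_1)=(b,u)$, and add copies $(b_j,u_j)$ of $(b,u)$ over $(Z,a)$ for $j=2,\dots,m$. These $m$ pairs are mutually independent over $(Z,a)$. In particular, the $u_j$ are pairwise separated.

Let $B=(b_1,\dots,b_m)$, and let $B_{-j}$ be $B$ without $b_j$. By this independence,
\[
d(u_j;B_{-j}\mid Z,b_j)\le d(a,b_j,u_j;B_{-j}\mid Z)=d(a;B_{-j}\mid Z)\le\sum_{i\ne j}d(a;b_i\mid Z)=(m-1)\iota<1 .
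\]
As $d(u_j\mid Z,b_j)=1$, it follows that $d(u_j\mid Z,B)>0$.

Write $(a_1,u_{11},\dots,u_{1m})$ for $(a,u_1,\dots,u_m)$. Add copies $(a_i,u_{i1},\dots,u_{im})$ of this row over $(Z,B)$ for $i=2,\dots,m$. Pointers in the same row are separated, as they are in the first row. Pointers in different rows are separated because $d(u_j\mid Z,B)>0$. Moreover, $d(u_{ij}\mid Z)=1$ and $d(u_{ij}\mid Z,a_i,b_j)=0$. Lemma~\ref{le:indep} gives
\[
m^2=d\bigl((u_{ij})_{i,j}\mid Z\bigr)\le d(a_1,\dots,a_m,b_1,\dots,b_m\mid Z)\le2mc ,
\]
which contradicts $m=2c+1$.
\end{proof}

The second lemma uses the overlap to lower the weight.

\begin{lemma}\label{le:descent}
If a sharing has weight $\omega$ and overlap $\iota$, then some good family contains a sharing of weight at most $\omega-\iota$.
\end{lemma}
\begin{proof}
We may assume $d(a\mid Z)\le d(b\mid Z)$. Put $s_0=a$, $s_1=b$ and $u_1=u$. For $j=1,\dots,m-1$ in turn, add a copy $(s_{j+1},u_{j+1})$ of $(s_{j-1},u_j)$ over $(Z,s_j)$. This path has the following properties.
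\begin{itemize}
\item[(i)] Each $(Z;s_{j-1},s_j,u_j)$ is a sharing with overlap $\iota$.
\item[(ii)] $d(s_j\mid Z)$ equals $d(a\mid Z)$ for even $j$ and $d(b\mid Z)$ for odd $j$.
\item[(iii)] $(s_{j+1},\dots,s_m)$ is independent of $(s_0,\dots,s_j,u_1,\dots,u_j)$ over $(Z,s_j)$.
\end{itemize}
Properties (i) and (ii) hold because copies preserve dimensions. For (iii), the chain rule shows that the dimension of $(s_{j+1},\dots,s_m)$ is $\sum_{i=j}^{m-1}d(s_{i+1}\mid Z,s_i)$, both over $(Z,s_j)$ and over $(Z,s_0,\dots,s_j,u_1,\dots,u_j)$.

By (iii), for $1\le i\le m$,
\[
d(s_i;s_m\mid Z,s_{i-1})=d(s_i;s_m\mid Z)-d(s_{i-1};s_m\mid Z).
\]
These numbers are nonnegative, and their sum is at most $d(s_m\mid Z)\le c$. There are $c+1$ odd indices, so some odd $i$ has $d(s_i;s_m\mid Z,s_{i-1})<1$. Since $d(u_i\mid Z,s_{i-1},s_i)=0$, we get
\[
d(u_i\mid Z,s_{i-1},s_m)\ge d(u_i\mid Z,s_{i-1})-d(s_i;s_m\mid Z,s_{i-1})>0 .
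\]
By Lemma~\ref{le:indep}, each $d(u_i\mid Z,s_{i-1},s_j)$ is 0 or 1. It is 0 for $j=i$ and 1 for $j=m$. Hence there is a $j$ with $i\le j<m$ such that
\[
d(u_i\mid Z,s_{i-1},s_j)=0,\qquad d(u_i\mid Z,s_{i-1},s_{j+1})=1 .
\]
Property (iii) also gives
\[
d(u_i\mid Z,s_j,s_{j+1})\ge d(u_i\mid Z,s_i,\dots,s_m)=d(u_i\mid Z,s_i)=1 .
\]
Thus $\bigl((Z,s_{j+1});s_{i-1},s_j,u_i\bigr)$ is a sharing. By (i), its weight is at most $d(s_{i-1}\mid Z)+d(s_j\mid Z)-\iota$. As $i-1$ is even, (ii) bounds this by $d(a\mid Z)+d(b\mid Z)-\iota$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:share}]
If the theorem fails, then a sharing exists. By Lemmas~\ref{le:grid} and~\ref{le:descent}, its weight can be lowered by at least $1/m$ again and again. After $2cm+1$ steps the weight is negative, which is impossible.
\end{proof}

This completes the proofs of Theorems~\ref{th:chain} and~\ref{th:main}.

\section{Conclusion}\label{se:concl}

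Adders can be fast and still have small BDDs at every signal. We have shown that this does not extend to all functions with small BDDs and fast circuits. Requiring polynomial BDDs for all signals under one ordering can raise the optimal depth from $(1+o(1))\log n$ to $\Theta(\log^2 n)$, and additional area does not help. In the worst case, the conditional sum scheme of Theorem~\ref{th:upper} is optimal for functions of polynomial width, up to a constant factor.

Several questions remain. The proof of Theorem~\ref{th:share} gives no explicit constants. It shows that every circuit of logarithmic depth for $f_n$ has, under every ordering, a signal with a superpolynomial BDD, but it gives no explicit growth rate. The functions $f_n$ were built for the purpose, and it would be interesting to find a gap for a standard arithmetic unit. Finally, we do not know whether a gap exists when the ordering may change during symbolic simulation, or when word-level decision diagrams are used.

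\end{document}
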